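# On dyadic fractional packings of covers of uncrossable families

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal U$ be an uncrossable family of vertex subsets of a graph, and suppose that its cut covering polyhedron is integral. For nonnegative integer edge capacities, the minimum capacity of a cut of $\mathcal U$ then equals the maximum value of a fractional packing of edge sets that meet all these cuts. We prove that the maximum is attained by a $\frac1{2k}$-integral packing for every sufficiently large $k$, where the threshold depends on the instance. This establishes Seymour's Dyadic and GCD Conjectures for a class of ideal clutters that includes $T$-joins and dijoins. The result follows from an extension of Lovász's theorem on the matching lattice: for any uncrossable family, the vertices of a bounded integral face of the covering polyhedron generate a lattice containing twice every integral vector in their linear hull.

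## 1 Introduction

Let $G=(V,E)$ be a loopless graph, possibly with parallel edges. Two sets $U,W\subseteq V$ *cross* if their four *corners* $U\cap W$, $U-W$, $W-U$ and $V-(U\cup W)$ are nonempty. Let $\mathcal U$ be a nonempty family of subsets of $V$ whose cuts $\delta(U)$ are nonempty. It is *uncrossable* if, whenever $U,W\in\mathcal U$ cross,
$$U\cap W,\ U\cup W\in\mathcal U\qquad\text{or}\qquad U-W,\ W-U\in\mathcal U .$$
A *cover* is an edge set that meets $\delta(U)$ for every $U\in\mathcal U$. Given capacities $w\in\mathbb Z^E_+$, how many covers can be packed into $G$?

Uncrossable families are a standard setting for network design [20]. The sets containing an odd number of vertices of an even set $T$ form one, and its minimal covers are the minimal $T$-joins. The shores of the directed cuts of a digraph form another, whose covers are the dijoins. Steiner forests and tree augmentations arise in the same way.

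The covers are the $0$–$1$ points of the polyhedron
$$Q(\mathcal U):=\{x\in\mathbb R^E_+ : x(\delta(U))\ge 1\ \ \forall U\in\mathcal U\},$$
and the packing problem leads to the following pair of linear programs:

$$(P)\ \begin{array}{lll}\min & w^\top x\\ \text{s.t.} & x(J)\ge 1 & \forall J\text{ a cover}\\ & x\ge \mathbf 0\end{array}\qquad (D)\ \begin{array}{lll}\max & \mathbf 1^\top y\\ \text{s.t.} & \sum(y_J: e\in J)\le w_e & \forall e\in E\\ & y\ge \mathbf 0.\end{array}$$

Suppose $Q(\mathcal U)$ is integral, as it is for $T$-joins [7] and for dijoins [17]. By Lehman's theorem [14], the clutter of minimal covers is then ideal, and both programs have value $\tau:=\min\{w(\delta(U)):U\in\mathcal U\}$. Which denominators does an optimal solution of (D) need?

Seymour made two conjectures that address this question for every ideal clutter (see [18], §79.3e). Consider the integers $k$ for which the packing program has a $\frac1k$-integral optimal solution. The *Dyadic Conjecture* says that one of them is a power of two. The *GCD Conjecture* says that their greatest common divisor is $1$ or $2$.

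Abdi, Cornuéjols and Palion [5] proved the Dyadic Conjecture for $T$-joins, by a splitting-off reduction to Lovász's theorem on the matching lattice [16]. Guenin and Hwang [11] proved it for dijoins (see also [4]). It is also known when the covering number is two [1], and when members of the clutter and of its blocker always share at most three elements [12].

Is anything particular to $T$-joins or dijoins needed here, or do uncrossing and integrality suffice? We show that they suffice, for both conjectures.

**Theorem 1.1.** *Let $\mathcal U$ be an uncrossable family such that $Q(\mathcal U)$ is integral, and let $w\in\mathbb Z^E_+$. Then (D) has a $\frac1{2k}$-integral optimal solution for every sufficiently large integer $k$. In particular, it has a dyadic optimal solution.*

The factor $2$ cannot be removed. Take $K_{2,3}$ with unit capacities, and let $T$ consist of all vertices except one of degree three. There are four $T$-joins, and the only optimal packing gives $\frac12$ to each.

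Theorem 1.1 follows from a statement about lattices, in which only one face of $Q(\mathcal U)$ has to be integral.

**Theorem 1.2.** *Let $\mathcal U$ be an uncrossable family, and let $F$ be a nonempty bounded face of $Q(\mathcal U)$ whose vertices are integral. If $z$ is an integral vector in the linear hull of $F$, then $2z$ is an integer linear combination of the vertices of $F$.*

When $\mathcal U$ consists of the odd sets and $F$ is the perfect matching polytope, this is a theorem of Lovász [16]. We use his work to control the prime $2$. Odd primes are excluded by an elementary argument about faces of codimension two.

In §5 we deduce the *Local Dyadic Conjecture* of Alghasi, Guenin and Tunçel [6] for the covers of any uncrossable family, and treat the easier problem of packing the cuts. We obtain no bound on $k$ that is independent of the instance, and Seymour's conjectures remain open for general ideal clutters.

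## 2 Critical cones and the matching lattice

This section presents two ingredients, one for the odd primes and one for the prime $2$. We identify edge sets with their incidence vectors. For $S\subseteq\mathbb R^E$, let $\operatorname{lin}(S)$ be its linear hull, $\operatorname{lat}(S)$ the set of its integer linear combinations, and $\operatorname{sat}(S):=\mathbb Z^E\cap\operatorname{lin}(S)$.

**Critical cones.** Let $K\ne\{\mathbf 0\}$ be a cone generated by $0$–$1$ vectors. Its *generators* are the nonzero $0$–$1$ vectors on its extreme rays. The *normal* of a facet is the linear function on $\operatorname{lin}(K)$ that vanishes on the facet, is nonnegative on $K$, and maps $\operatorname{sat}(K)$ onto $\mathbb Z$. Congruences between such functions refer to their values on $\operatorname{sat}(K)$.

A *ridge* is a face of codimension two, and it lies in exactly two facets. A facet or ridge is *coordinate* if some coordinate $x_e$ vanishes on it but not on all of $K$.

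For a prime $p$, we call $K$ *$p$-critical* if there is a nonzero homomorphism $u:\operatorname{sat}(K)\to\mathbb Z/p\mathbb Z$ that vanishes on every generator, and on $\operatorname{sat}(A)$ for every facet $A$. These are the cones at which an induction on faces can get stuck. Inductions of this kind appear in [12], and the idea of examining coordinate ridges comes from the study of the perfect matching polytope in [3].

**Lemma 2.1.** *Let $K$ be $p$-critical, with $u$ as above.*

1. *Modulo $p$, the normal of every facet is a nonzero multiple of $u$. In particular, its values on the generators are divisible by $p$.*
2. *No facet of $K$ is coordinate.*
3. *If $p$ is odd, then $K$ has a ridge that is not coordinate.*

*Proof.* (1) The normal of a facet $A$ maps $\operatorname{sat}(K)$ onto $\mathbb Z$ with kernel $\operatorname{sat}(A)$, so $u$ factors through it.

(2) Suppose $x_e$ vanishes on a facet with normal $a$. Then $x_e$ is an integer multiple of $a$ on $\operatorname{lin}(K)$. By (1), no generator has $x_e=1$, so $x_e$ vanishes on $K$.

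(3) If $K$ has dimension one, its facet $\{\mathbf 0\}$ is coordinate. If it has dimension two, its two generators differ in some coordinate, and one of them spans a coordinate facet. Thus $\dim K\ge3$ by (2). Suppose for a contradiction that every ridge is coordinate.

**Claim.** *Let $a,b$ be the normals of two facets that meet in a ridge. Then $a+b=mx_e$ for some $e\in E$ and some positive multiple $m$ of $p$. Moreover, $m$ is the maximum of $a$ over the generators, and also that of $b$.*

*Proof of Claim.* Let $R$ be the ridge, and let $x_e$ vanish on $R$ but not on $K$. Then $x_e=\alpha a+\beta b$, where $\alpha,\beta\neq0$ by (2). Pick generators $s,t\notin R$ with $a(s)=b(t)=0$. Since $s_e=\beta b(s)$ and $t_e=\alpha a(t)$ are nonzero, both equal $1$.

Hence the images of $s$ and $t$ in $\operatorname{sat}(K)/\operatorname{sat}(R)\cong\mathbb Z^2$ are primitive vectors. Taking determinants in this lattice, we get $a=\pm\det(s,\cdot)$ and $b=\pm\det(t,\cdot)$. Therefore $a(t)=b(s)=:m$ and $\alpha=\beta=\frac1m$. By (1), $p$ divides $m$. Finally, $a$ and $b$ are nonnegative on the generators with sum at most $m$, and they take the value $m$ at $t$ and $s$, respectively. $\diamondsuit$

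Choose a face $Z$ of codimension three. The facets containing $Z$ correspond to the sides of a polygon. Let $a_1,\dots,a_n$ be their normals in cyclic order. By the Claim, the same $m$ serves for all consecutive pairs, and consecutive normals are opposite modulo $p$. Since $p$ is odd, $n$ is even, so $n\ge4$.

Take a generator $s\notin Z$ with $a_1(s)=a_2(s)=0$. A vertex of a polygon lies on only two sides, so $a_3(s)>0$ and $a_4(s)>0$. The Claim for $a_2,a_3$ gives $a_3(s)=m$. But then $a_3(s)+a_4(s)>m$, contradicting the Claim for $a_3,a_4$. $\square$

**The matching lattice.** We need the following part of Lovász's description of the lattice generated by perfect matchings.

**Theorem 2.2** ([16]; see also [18], Chapter 38)**.** *Let $H$ be a connected graph in which every edge belongs to a perfect matching, and let $\mathcal M$ be the set of its perfect matchings. Suppose $z\in\operatorname{sat}(\mathcal M)-\operatorname{lat}(\mathcal M)$. Then $V(H)$ has a partition into ten classes such that shrinking the classes gives the Petersen graph, up to parallel edges, and the edges between some two classes have odd total $z$-weight.*

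Indeed, Lovász shows that the only conditions for membership in the lattice are parity conditions on $5$-cycles of the Petersen bricks in a tight cut decomposition. The ten classes are the vertices of a brick whose condition fails.

**The case of $T$-joins.** A family $\mathcal L$ of subsets of $V$ is *cross-free* if no two members cross or are complementary. Replacing each member by the side that avoids a fixed vertex makes the family laminar, without changing its cuts. An edge set $J$ is *exact* for $\mathcal L$ if $|J\cap\delta(U)|=1$ for all $U\in\mathcal L$. A *$T$-join* is an edge set, not necessarily minimal, whose set of odd degree vertices is $T$.

The next result will settle the $2$-critical cones that we meet. Its proof uses the usual gluing along tight cuts, and Fisher's replacement of a parity constraint by a triangle [8].

**Theorem 2.3.** *Let $G=(V,E)$ be a loopless graph, $T\subseteq V$, and $\mathcal L$ a nonempty cross-free family. Let $\mathcal J$ be the set of $T$-joins that are exact for $\mathcal L$. Then $2\operatorname{sat}(\mathcal J)\subseteq\operatorname{lat}(\mathcal J)$.*

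*Proof.* We use induction on $|V|$. We may assume that $\mathcal J\ne\emptyset$ and, after deleting edges, that every edge lies in a member of $\mathcal J$. Let $z\in\operatorname{sat}(\mathcal J)$.

**Claim.** *If some $X\in\mathcal L$ has $|X|,|V-X|\ge2$, then $2z\in\operatorname{lat}(\mathcal J)$.*

*Proof of Claim.* Obtain $G_1,G_2$ by shrinking $X$ and $V-X$, respectively, to a single vertex, which is added to what remains of $T$. Let $\mathcal L_i$ consist of the members of $\mathcal L$ that have the shrunken set entirely on one side. Every member of $\mathcal L$ belongs to $\mathcal L_1$ or $\mathcal L_2$, and $X$ belongs to both. Define $\mathcal J_i$ accordingly. Then $J\in\mathcal J$ if, and only if, $J\cap E(G_i)\in\mathcal J_i$ for $i=1,2$.

By induction, the restriction of $2z$ to $E(G_i)$ equals $\sum_{J\in\mathcal J_i}\lambda^i_JJ$ for some integers $\lambda^i_J$. For each $e\in\delta(X)$, fix $J^e\in\mathcal J$ containing $e$, and put $J^e_i:=J^e\cap E(G_i)$. Since $\sum(\lambda^i_J:e\in J)=2z_e$, we have
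$$2z=\sum_{e\in\delta(X)}\Big(\sum_{J\in\mathcal J_1:\,e\in J}\lambda^1_J\,(J\cup J^e_2)+\sum_{J\in\mathcal J_2:\,e\in J}\lambda^2_J\,(J^e_1\cup J)-2z_e\,J^e\Big),$$
as can be seen by restricting to $E(G_1)$ and to $E(G_2)$. All sets on the right belong to $\mathcal J$. $\diamondsuit$

We are left with the case where $\mathcal J$ consists of the $T$-joins having degree one at each vertex of a nonempty set $S\subseteq T$. Discard isolated vertices, and write $z=\sum_{J\in\mathcal J}\lambda_JJ$ with real coefficients. Their sum is $z(\delta(v))$ for any $v\in S$, which is an integer. After subtracting an integer multiple of a member of $\mathcal J$, we may assume that $\sum_J\lambda_J=0$.

Build a graph $H$ by replacing each vertex $v\notin S$ with a *ring*, as follows. For each edge $f$ at $v$, take a new triangle and attach $f$ to one of its vertices. Call the opposite edge its *base*. Join these triangles cyclically by new edges, called *links*, so that each end of each base meets one link. If necessary, subdivide one link into two links, so that the ring has an odd number of vertices exactly when $v\in T$.

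Every perfect matching of $H$ meets $E$ in a member of $\mathcal J$. Conversely, fix $J\in\mathcal J$. A choice of links extends $J$ to a perfect matching exactly when an odd number of vertices of each triangle is covered by $J$ and the links, and each subdividing vertex is covered once. The triangle edges are then determined. Around each ring these parity conditions have two solutions, which are complementary on the links.

Thus $J$ extends to perfect matchings $M_J,M'_J$ that are complementary on all links. On a triangle belonging to $f$, the vector $M_J+M'_J$ is the incidence vector of the base if $f\in J$, and of the other two edges if $f\notin J$. Put
$$\hat z:=\sum_{J\in\mathcal J}\lambda_J(M_J+M'_J).$$
Then $\hat z$ equals $2z$ on $E$, is zero on the links, and is $\pm z_f$ on each edge of a triangle belonging to $f$. So $\hat z$ is integral, and its odd entries form vertex-disjoint triangles.

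Delete the edges of $H$ that lie in no perfect matching; $\hat z$ vanishes on them. Suppose a component of the resulting graph shrinks to the Petersen graph. As the Petersen graph has no triangle, each of our odd triangles meets at most two classes. The $\hat z$-weight between any two classes is therefore even.

By Theorem 2.2, the restriction of $\hat z$ to each component is an integer combination of its perfect matchings. The coefficients sum to zero, because $\hat z$ sums to zero at every vertex. Extending these matchings by a fixed perfect matching of the other components, and adding over the components, we express $\hat z$ as an integer combination of perfect matchings of $H$. Restricting to $E$ gives $2z\in\operatorname{lat}(\mathcal J)$. $\square$

## 3 Cross-free families of tight cuts

In this section, we show that the ridge produced by Lemma 2.1 cannot come from an uncrossable family. Write $d_U$ for the incidence vector of $\delta(U)$.

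**Relations among cuts.** Call a cross-free family $\mathcal L$ *matchable* if its cuts are nonempty and every edge of the graph belongs to a set that is exact for $\mathcal L$. Subfamilies of a matchable family are matchable.

**Lemma 3.1.** *Let $\mathcal L$ be a nonempty matchable family. Let $y_U$, $U\in\mathcal L$, be nonzero elements of an abelian group such that $\sum(y_U:e\in\delta(U))=0$ for every edge $e$. Then at least one of the following holds:*

1. *$\sum_U c_Ud_U=\mathbf 0$ for some nonzero $c\in\{0,\pm1\}^{\mathcal L}$.*
2. *There is a subfamily $\mathcal A\subseteq\mathcal L$ such that $\sum_{U\in\mathcal A}d_U$ has even entries, and $2y_U=0$ for some $U\in\mathcal A$.*

*Proof.* We may assume that $\mathcal L$ is laminar. Let $P$ be a minimal member of $\mathcal L\cup\{V\}$ that properly contains a member of $\mathcal L$. The members properly contained in $P$ are pairwise disjoint; call them *children*.

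An edge with both ends in $P$ lies in no cut of $\mathcal L$ other than those of children. Since $y$ is nowhere zero, every edge leaving a child $U$ either leaves $P$, or ends in another child $U'$, in which case $y_U=-y_{U'}$. Join two children when an edge runs between them, and let $\mathcal K$ be a component of the graph so defined.

Suppose $\mathcal K$ is bipartite. Let $c_U=1$ on one colour class and $c_U=-1$ on the other, and put $g:=\sum_{U\in\mathcal K}c_Ud_U$ and $\gamma:=\sum_{U\in\mathcal K}c_U$. Then $g$ has entries $0,\pm1$ and vanishes outside $\delta(P)$. If $P=V$, then $g=\mathbf 0$ and (1) holds. Otherwise, take any $e\in\delta(P)$ and an exact set $J$ containing $e$. As $J\cap\delta(P)=\{e\}$, we get $g_e=g(J)=\gamma$. Thus $g=\gamma d_P$ and $\gamma\in\{0,\pm1\}$, so (1) holds again.

Suppose $\mathcal K$ is not bipartite. Then $2y_U=0$ for all $U\in\mathcal K$. The vector $\sum_{U\in\mathcal K}d_U$ is even outside $\delta(P)$, and the same argument shows that it is congruent to $|\mathcal K|d_P$ modulo $2$. So (2) holds with $\mathcal A=\mathcal K\cup\{P\}$ if $P\ne V$ and $|\mathcal K|$ is odd, and with $\mathcal A=\mathcal K$ otherwise. $\square$

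**Corollary 3.2.** *Let $\mathcal L$ be a matchable family.*

1. *If the vectors $d_U$, $U\in\mathcal L$, are linearly independent, $y\in\mathbb R^{\mathcal L}$, and $\sum_U y_Ud_U$ is integral, then $2y$ is integral.*
2. *Every linear dependency of minimal support among these vectors can be scaled to have coefficients $0,\pm1$.*

*Proof.* (1) Regard $y$ as having values in $\mathbb R/\mathbb Z$, and take a counterexample of minimal support. Apply Lemma 3.1 to the support. By independence, the second outcome holds, say with $U\in\mathcal A$ and $2y_U=0$. Subtracting $y_U$ from every entry indexed by $\mathcal A$ preserves the equations and the vector $2y$, and shrinks the support, a contradiction.

(2) Apply Lemma 3.1 to the support of the dependency, with the group $\mathbb R$. The second outcome is impossible. By minimality, the dependency given by the first is a multiple of the original one. $\square$

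**Tight cuts.** Let $\mathcal U$ be uncrossable. Call a nonempty face $R$ of $Q(\mathcal U)$ *full* if no coordinate vanishes on all of $R$, and put
$$\mathcal T(R):=\{U\in\mathcal U:x(\delta(U))=1\ \ \forall x\in R\}.$$
If $R$ is full, bounded and integral, then every cross-free subfamily of $\mathcal T(R)$ is matchable, since the vertices of $R$ provide the exact sets. The next lemma is the standard uncrossing argument (see, for instance, [13]).

**Lemma 3.3.** *Let $R$ be a full face of $Q(\mathcal U)$.*

1. *If $U,W\in\mathcal T(R)$ cross, then $d_U+d_W=d_X+d_Y$ for some $X,Y\in\mathcal T(R)$. The sets $X,Y$ do not cross each other, $U$, $W$, or any set that crosses neither $U$ nor $W$.*
2. *If $\mathcal L\subseteq\mathcal T(R)$ is cross-free and $U\in\mathcal T(R)$, then $d_U=\sum_{i=0}^{n}d_{X_i}-\sum_{i=1}^{n}d_{L_i}$ for some $n\geq0$, some $L_i\in\mathcal L$, and some $X_i\in\mathcal T(R)$ that cross no member of $\mathcal L$.*

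*Proof.* (1) Let $X,Y\in\mathcal U$ be the pair given by uncrossability. Then $d_X+d_Y\le d_U+d_W$ entrywise. Evaluating at a relative interior point of $R$, whose entries are all positive, shows that equality holds and that $X,Y\in\mathcal T(R)$.

Up to complementation, $X$ and $Y$ are corners, so they do not cross each other, $U$ or $W$. Suppose $Z$ crosses neither $U$ nor $W$. Then a side $U_0$ of $U$ and a side $W_0$ of $W$ are each contained in a side of $Z$. As $U_0\cap W_0\ne\emptyset$, they lie in the same side. That side contains three corners and the complement of the fourth, so $Z$ crosses no corner.

(2) If $U$ crosses some $L\in\mathcal L$, apply (1) to $U,L$. Each of $X,Y$ crosses fewer members of $\mathcal L$ than $U$ does, and the statement follows by induction on this number. $\square$

For the rest of the section, let $F$ be a full, bounded and integral face of $Q(\mathcal U)$, and let $K$ be the cone it generates. Since $F$ is bounded, every edge lies in a cut of $\mathcal T(F)$. Hence $F\subseteq[0,1]^E$, and the generators of $K$ are the vertices of $F$. We identify the nonempty faces of $F$ with the nonzero faces of $K$.

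Let $\mathcal L$ be a maximal cross-free subfamily of $\mathcal T(F)$. By Lemma 3.3 (2), every cut of $\mathcal T(F)$ is an affine combination of cuts of $\mathcal L$. Thus every edge lies in a cut of $\mathcal L$, and
$$\operatorname{lin}(K)=\{x\in\mathbb R^E: x(\delta(U))\text{ is the same for all }U\in\mathcal L\}.\tag{$\star$}$$
Denote this common value by $\ell(x)$. For $U\in\mathcal U$, define the *slack* $s_U(x):=x(\delta(U))-\ell(x)$ on $\operatorname{lin}(K)$. It is nonnegative on $K$ and integer-valued on $\operatorname{sat}(K)$.

**Lemma 3.4.** *With $F,K,\mathcal L$ as above, the following hold.*

1. *If a facet of $K$ with normal $a$ is not coordinate, then there is a set $U\in\mathcal U$, crossing no member of $\mathcal L$, such that $s_U$ is a positive integer multiple of $a$.*
2. *If a ridge of $K$ is not coordinate, then the normals of the two facets containing it are linearly independent modulo every odd prime.*

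*Proof.* (1) The facet is full, so it is defined by $s_W\ge0$ for some $W\in\mathcal U$. Lemma 3.3 (2), applied to the facet, gives $s_W=\sum_i s_{X_i}$, where each $X_i$ crosses no member of $\mathcal L$ and each $s_{X_i}$ vanishes on the facet. Any $X_i$ with nonzero slack will do.

(2) Let $R$ be the ridge and $p$ an odd prime. Note that $R$ is full, and so are the two facets containing it. Let $\mathcal L_0\subseteq\mathcal L$ index a basis of the span of the cuts of $\mathcal L$, and put
$$N:=\{z\in\mathbb Z^E:z(\delta(L))=0\ \ \forall L\in\mathcal L_0\}.$$
By $(\star)$, $N\subseteq\operatorname{sat}(K)$. The function $\ell$ vanishes on $N$, and a vector orthogonal to $N$ is a linear combination of the cuts of $\mathcal L_0$.

**Claim.** *Suppose $X,Y\in\mathcal T(R)$ cross neither each other nor a member of $\mathcal L$, and $s_X,s_Y$ are linearly independent. Then the cuts of $\mathcal L_0\cup\{X,Y\}$ are linearly independent, and $s_X,s_Y$ are linearly independent modulo $p$.*

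*Proof of Claim.* A dependency among these cuts restricts on $\operatorname{lin}(K)$ to $\alpha s_X+\beta s_Y+\gamma\ell=0$, where $\alpha,\beta$ are the coefficients of $d_X,d_Y$. Evaluating on $R$ gives $\gamma=0$. Hence $\alpha=\beta=0$, and the dependency is trivial.

Now suppose $\alpha s_X+\beta s_Y\equiv0\pmod p$ for integers $\alpha,\beta$. Then $h:=(\alpha d_X+\beta d_Y)/p$ has integer inner product with every vector of $N$. Since $\mathbb Z^E/N$ is torsion-free, some integral vector $h'$ has the same inner products with $N$. So $h'-h$ is a combination of the cuts of $\mathcal L_0$. Corollary 3.2 (1), applied to $h'$ and the matchable family $\mathcal L_0\cup\{X,Y\}$, shows that $2\alpha/p$ and $2\beta/p$ are integers. Thus $p$ divides $\alpha$ and $\beta$. $\diamondsuit$

Let $U,W\in\mathcal T(R)$ be the sets given by (1) for the two facets. It suffices to prove that $s_U,s_W$ are independent modulo $p$. If $U,W$ do not cross, this is the Claim.

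Otherwise, take $X,Y$ from Lemma 3.3 (1), so that $s_U+s_W=s_X+s_Y$. These four functions lie in the two-dimensional space of linear functions on $\operatorname{lin}(K)$ that vanish on $R$. As $s_W$ is independent of $s_U$, we may assume that $s_X$ is too. Write $s_Y=\alpha s_U+\beta s_X$.

The vector $d_Y-\alpha d_U-\beta d_X$ is orthogonal to $N$. Hence $d_Y$ is a combination of the cuts of $\mathcal L_0\cup\{U,X\}$, which are independent by the Claim, with coefficients $\alpha,\beta$ on $d_U,d_X$. It follows that $\alpha,\beta\in\{0,\pm1\}$. This is clear if $Y$ or its complement belongs to $\mathcal L_0\cup\{U,X\}$. If not, it is Corollary 3.2 (2) for the matchable family $\mathcal L_0\cup\{U,X,Y\}$. We obtain
$$s_W=(\alpha-1)s_U+(\beta+1)s_X .$$
The coefficient $\beta+1$ is nonzero, so it is $1$ or $2$. By the Claim, $s_U,s_X$ are independent modulo $p$, and therefore so are $s_U,s_W$. $\square$

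## 4 Proof of the main theorem

We begin with the statement about lattices.

*Proof of Theorem 1.2.* We use induction on the dimension of $F$. After deleting the edges on which $F$ vanishes, we may assume that $F$ is full. Define $K,\mathcal L,\ell$ and the slacks as in §3, and let $\mathcal J$ be the set of vertices of $F$.

Let $\Lambda$ be the subgroup of $\operatorname{sat}(K)$ generated by $\mathcal J$ and by the groups $\operatorname{sat}(A)$, where $A$ ranges over the facets of $K$. Each such $A$ is either $\{\mathbf 0\}$ or the cone over a facet of $F$, so $2\Lambda\subseteq\operatorname{lat}(\mathcal J)$ by induction. If $\Lambda=\operatorname{sat}(K)$, we are done. Otherwise $\operatorname{sat}(K)/\Lambda$ is a nontrivial finite abelian group, so $K$ is $p$-critical for some prime $p$.

**Claim 1.** *$p=2$.*

*Proof of Claim.* If $p$ is odd, then $K$ has a ridge that is not coordinate, by Lemma 2.1 (3). The normals of its two facets are dependent modulo $p$ by Lemma 2.1 (1), contradicting Lemma 3.4 (2). $\diamondsuit$

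By Lemma 2.1, all facet normals are congruent modulo $2$, and no facet is coordinate. For each facet $A$, with normal $a_A$, Lemma 3.4 (1) gives a set $U_A$ crossing no member of $\mathcal L$ such that $s_{U_A}=m_Aa_A$ for a positive integer $m_A$. Let $U_0$ be one of these sets, chosen with $m_A$ odd if possible.

**Claim 2.** *$\mathcal J$ consists of the edge sets that are exact for $\mathcal L$ and meet $\delta(U_0)$ in an odd number of edges.*

*Proof of Claim.* Members of $\mathcal J$ are exact, and $s_{U_0}$ is even on them by Lemma 2.1 (1).

Conversely, suppose $J$ is exact and $|J\cap\delta(U_0)|$ is odd. By $(\star)$, $J\in\operatorname{sat}(K)$ and $\ell(J)=1$. Let $A$ be a facet. If $m_A$ is even, then $s_{U_A}(J)$ is even. If $m_A$ is odd, then $s_{U_A}\equiv s_{U_0}\pmod 2$ by the choice of $U_0$, so $s_{U_A}(J)$ is again even. Since $s_{U_A}(J)=|J\cap\delta(U_A)|-1\ge-1$, it is nonnegative.

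Thus $J$ satisfies every facet inequality of $K$, and so $J\in F$. A $0$–$1$ point of $F\subseteq[0,1]^E$ is a vertex. $\diamondsuit$

Complement members of the cross-free family $\mathcal L\cup\{U_0\}$ to make it laminar, and add $V$. For each member, remove from it all the members it properly contains. The nonempty sets obtained partition $V$; shrink each of them to a vertex. This creates no loop, as every edge lies in a cut of $\mathcal L$.

Modulo $2$, the cut of each new vertex is a sum of cuts of $\mathcal L\cup\{U_0\}$, and each cut of $\mathcal L\cup\{U_0\}$ is a sum of cuts of new vertices. Let $T$ be the set of odd degree vertices of one member of $\mathcal J$ in the new graph. Then an edge set is a $T$-join if, and only if, it meets every cut of $\mathcal L\cup\{U_0\}$ in an odd number of edges.

By Claim 2, $\mathcal J$ is the set of $T$-joins that are exact for $\mathcal L$. Theorem 2.3 now gives $2\operatorname{sat}(\mathcal J)\subseteq\operatorname{lat}(\mathcal J)$. $\square$

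Theorem 1.1 is trivial when $\tau=0$, and is otherwise a special case of the following result.

**Theorem 4.1.** *Let $\mathcal U$ be an uncrossable family, let $w\in\mathbb Z^E_+$, and suppose $\tau:=\min\{w(\delta(U)):U\in\mathcal U\}$ is positive. If $w/\tau$ lies in an integral face of $Q(\mathcal U)$, then (D) has value $\tau$, and it has a $\frac1{2k}$-integral optimal solution for every sufficiently large $k$.*

*Proof.* The value of (D) is at most $\tau$. Suppose an edge $e$ with $w_e>0$ lies in no cut of $\mathcal U$ of capacity $\tau$. Lowering $w_e$ by one preserves $\tau$ and every constraint that is tight at $w/\tau$. It therefore preserves the hypothesis, and a packing for the new capacities is feasible for the old ones. So we may assume that there is no such edge.

The minimal face $F$ containing $w/\tau$ is then bounded and integral. Let $\mathcal J$ be its set of vertices. Since $w/\tau$ is in the relative interior of $F$, there are positive integers $n$ and $b_J$ with $2nw=\sum_{J\in\mathcal J}b_JJ$. By Theorem 1.2, there are integers $c_J$ with $2w=\sum_{J\in\mathcal J}c_JJ$. Writing $k=qn+r$ with $0\le r<n$, we get
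$$w=\sum_{J\in\mathcal J}\frac{qb_J+rc_J}{2k}\,J .$$
For large $k$, the coefficients are nonnegative. They sum to $\tau$, because every $J\in\mathcal J$ meets a cut of $\mathcal U$ of capacity $\tau$ exactly once. $\square$

## 5 Integral corners and packings of cuts

A vertex of a polyhedron is an *integral corner* if it and all its neighbours are integral. The Local Dyadic Conjecture [6] strengthens the Dyadic Conjecture. It concerns an arbitrary clutter with nonnegative integer weights such that every element lies in a minimum weight set meeting all members. It predicts that the packing program has a dyadic optimal solution whenever the covering program has an optimal integral corner.

For the covers of an uncrossable family, the condition on the weights is not needed.

**Corollary 5.1.** *Let $\mathcal U$ be an uncrossable family and $w\in\mathbb Z^E_+$. If (P) attains its optimum at an integral corner of its feasible region, then (D) has a $\frac1{2k}$-integral optimal solution for every sufficiently large $k$.*

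*Proof.* The integral vertices of the feasible region of (P) are the inclusionwise minimal cuts of $\mathcal U$. So the corner is $d_U$ for some $U\in\mathcal U$, and $w(\delta(U))=\tau$. We may assume that $\tau>0$. By Theorem 4.1, it suffices to show that every vertex $x$ of $Q(\mathcal U)$ with $x(\delta(U))=1$ is integral.

Use $x$ as the objective in (P). Its value is $1$ at $d_U$ and at least $1$ at every neighbour, and it does not decrease along any ray. Hence $d_U$ is optimal. By duality, $x\ge x'$ for some convex combination $x'$ of covers. Both $x'$ and $2x-x'$ lie in $Q(\mathcal U)$, so $x=x'$. Being a vertex, $x$ is then a cover. $\square$

For packings of the cuts themselves, Corollary 3.2 gives more. The next statement extends the half-integrality of $T$-cut packings [15, 19]. Without any integrality assumption, Garg and Kumar [9] obtain half-integral packings of such cuts that are approximately optimal.

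**Corollary 5.2.** *Let $\mathcal U$ be an uncrossable family and $w\in\mathbb Z^E_+$. The program $\max\{\mathbf 1^\top y:\sum_{U\in\mathcal U}y_Ud_U\le w,\ y\ge\mathbf 0\}$ has a half-integral optimal solution in each of the following cases:*

1. *The minimum of $w^\top x$ over $Q(\mathcal U)$ is attained by a cover, and every edge of positive weight lies in a minimum weight cover.*
2. *$Q(\mathcal U)$ is integral.*

*Proof.* (1) Take an optimal $y$ minimizing $\sum_U y_U|U||V-U|$. Uncrossing two sets would decrease this sum, so after merging complementary sets, the support $\mathcal L$ of $y$ is cross-free. Its cuts contain only edges of positive weight.

By Complementary Slackness, $\sum_U y_Ud_U=w$ and every minimum weight cover is exact for $\mathcal L$. Thus $\mathcal L$ is matchable in the subgraph of positive weight edges, and every nonnegative solution of $\sum_{U\in\mathcal L}y'_Ud_U=w$ is optimal. Choose one whose cuts are linearly independent. It is half-integral by Corollary 3.2 (1).

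(2) While some edge of positive weight lies in no minimum weight cover, lower its weight by one. This does not change the optimal value, and it leads to case (1). $\square$

Consequently, the Local Dyadic Conjecture holds for both the minimal cuts and the minimal covers of every uncrossable family. The Dyadic and GCD Conjectures hold for both whenever they are ideal.

## 6 A question

We close with a question about blockers. The proof above derives information about packing covers from the linear relations among tight cuts. Does such a transfer take place for every blocking pair?

**Question 6.1.** *Let $\mathcal C$ be an ideal clutter that has a half-integral optimal fractional packing for all nonnegative integer capacities. Must its blocker have a dyadic optimal fractional packing for all such capacities?*

By a theorem of Geelen and Guenin [10], a positive answer would prove the Dyadic Conjecture for the odd circuit covers of weakly bipartite graphs. Lemma 2.1 applies to any cone generated by $0$–$1$ vectors, so it remains available. What we lack is a substitute for Lemma 3.4 (2).
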